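# Strong Preferences Have a Bounded Robustness Cost, and Longer Tuples Can Lower or Raise It

Claude

*Autonomous unpublished manuscript*

## Abstract

Value alignment relies on preference models fitted to human rankings, so its robustness depends on how the fit responds to changes in the data. In this paper, we ask how far the predictions of a maximum-likelihood Plackett-Luce model can move, on average, when an $\varepsilon$ fraction of its $K$-tuple training data changes. Our bounds do not depend on the number of options. If the data follow a Plackett-Luce model with score range $R$, the worst-case change is $\Theta(\varepsilon+\min\{R\varepsilon/K,\sqrt{\varepsilon/K}\})$. Dominant preferences thus cost at most a square root, and long tuples remove this cost. For arbitrary preferences, the effect of tuple length reverses. The optimal Hölder exponent is $\min\{1/2,2/K\}$, and the worst case over all $K$ is $\Theta(1/\log(1/\varepsilon))$. This last rate is already attained by two groups of Plackett-Luce annotators.

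## 1 Introduction

Aligning an AI agent with human values commonly begins with sampling candidate responses and asking people to rank them. A Bradley-Terry model (Bradley & Terry, 1952) or a Plackett-Luce model (Luce, 1959; Plackett, 1975) is then fitted to the rankings by maximum likelihood (Ouyang et al., 2022; Rafailov et al., 2023). Careless annotators, poisoning and shifts in the population all perturb these data.

Xu & Kankanhalli (2025) showed that one probability of such a model can be arbitrarily sensitive to another when preferences are dominant, that is, close to 0 or 1. From the derivatives of these relations, they argued that dominance must be traded against robustness, and that longer tuples should improve robustness. Their analysis leaves open how much of this sensitivity survives training, where all probabilities are fitted jointly. Standard statistical bounds do not decide the matter, since they deteriorate exponentially with the range of the scores.

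We study the question directly: *if an $\varepsilon$ fraction of the data changes, how much can the fitted preference probabilities change, and how does this depend on preference strength and tuple length?* Section 2.1 gives the definitions, and Section 2.2 treats pairs. Section 2.3 treats $K$-tuples that follow the Plackett-Luce model, and Section 2.4 treats arbitrary preferences.

We make three contributions, summarized below. First, we determine the joint effect of preference strength and tuple length, up to absolute constants, when the model is correct. Second, we find the exact Hölder exponent for arbitrary preferences, which worsens from $K=5$ onward. Third, we determine the best guarantee that holds for all tuple lengths at once.

| Preferences in the data | Worst-case change of the fit | Result |
|---|---|---|
| Plackett-Luce, score range at most $R$ | $\Theta\big(\varepsilon+\min\{R\varepsilon/K,\sqrt{\varepsilon/K}\}\big)$ | Theorem 1 |
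| Arbitrary, fixed $K$ | $\Theta_K\big(\varepsilon^{\min\{1/2,\,2/K\}}\big)$, up to a logarithm at $K=4$ | Theorem 2 |
| Arbitrary, worst $K$ | $\Theta\big(1/\log(1/\varepsilon)\big)$ | Theorem 3 |

## 2 Analysis of Fitted Preference Models

Let $\mathcal O$ be a finite set of options, and let $\mu$ be a distribution with full support on $\mathcal O$, such as the policy that generates responses. Inside expectations, $x$ and $y$ are independent draws from $\mu$. We write $\mathbb E[f;B]=\mathbb E[f1_B]$, $a\wedge b=\min(a,b)$ and $\sigma(z)=1/(1+e^{-z})$. Throughout, $K\ge2$ and $0<\varepsilon\le1/2$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

### 2.1 Definitions

**Definition 1.** (Dataset.) A $K$-tuple preference is a list $\omega\in\mathcal O^K$, best first, in which repeated options count as separate entries. A *dataset* is a probability distribution on such lists. It is *drawn from $\mu$* if its entries, after a uniform shuffle, are independent with law $\mu$.

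Nothing is assumed about how the entries are ordered. In the special case of the *Plackett-Luce dataset* $P_{\mu,r}$ with scores $r\in\mathbb R^{\mathcal O}$, each sampled entry $x$ receives an independent exponential clock of rate $e^{r_x}$, and entries are listed as their clocks ring.

For scores $s$, the negative log-likelihood of $\omega$ and the probability of choosing from $A\subseteq\mathcal O$ at stage $t$ are
$$\ell_s(\omega)=\sum_{t=1}^K\Big(\log\sum_{i\ge t}e^{s_{\omega_i}}-s_{\omega_t}\Big),\qquad \pi_s^t(A)=\frac{\sum_{i\ge t}1_A(\omega_i)e^{s_{\omega_i}}}{\sum_{i\ge t}e^{s_{\omega_i}}}.$$
The derivative of $\ell_s$ in the direction $1_A$ is
$$G_s(A)=\sum_{t=1}^K\big(\pi^t_s(A)-1_A(\omega_t)\big)\in[-K,K].$$

**Definition 2.** (Fit.) A vector $s$ is a *fit* of $P$ if it minimizes $\mathbb E_P\ell_s$. By convexity, this means that $\mathbb E_PG_s(A)=0$ for all $A$. It is an *$\varepsilon$-fit* if $|\mathbb E_PG_s(A)|\le2K\varepsilon$ for all $A$.

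The vector $r$ is a fit of $P_{\mu,r}$. Every dataset with full support has a fit, since its loss is coercive modulo constants. If $Q$ is within total variation distance $\varepsilon$ of $P$, then every fit of $Q$ is an $\varepsilon$-fit of $P$.

**Definition 3.** (Sensitivity.) Put
$$\Delta(x,y)=|\sigma(r_x-r_y)-\sigma(s_x-s_y)|,\qquad d(r,s)=\mathbb E\,\Delta(x,y).$$
Let $\mathsf S_K(\varepsilon)$ be the supremum of $d(r,s)$, where $r$ is a fit of a dataset $P$ drawn from $\mu$, and $s$ is a fit of any dataset within total variation distance $\varepsilon$ of $P$. The supremum includes all $\mathcal O$ and $\mu$. Let $\mathsf S^{\rm PL}_{K,R}(\varepsilon)$ be the same supremum restricted to $P=P_{\mu,r}$ with $\max r-\min r\le R$.

In the rest of Section 2, $P$ is drawn from $\mu$, $r$ is a fit of $P$, and $s$ is an $\varepsilon$-fit of $P$. Hence
$$\Phi(A):=\mathbb E_PG_s(A)=\mathbb E_P\sum_t\big(\pi_s^t(A)-\pi_r^t(A)\big),\qquad|\Phi(A)|\le2K\varepsilon.\tag{1}$$

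Write $u=s-r$, $w=e^{r-\rho}$ and $v=e^{s-\tau}$. The real shifts $\rho,\tau$ do not affect the choice probabilities and will be chosen as needed. Within a list, put $w_i=w_{\omega_i}$, $v_i=v_{\omega_i}$, $W_t=\sum_{i\ge t}w_i$ and $V_t=\sum_{i\ge t}v_i$.

Call $A$ an *upper set* if $u_x\ge u_y$ whenever $x\in A$ and $y\notin A$. We have $|v_xw_y-v_yw_x|=\Delta(x,y)(v_x+v_y)(w_x+w_y)$. For an upper set, expanding $\pi_s^t(A)\pi_r^t(A^c)-\pi_r^t(A)\pi_s^t(A^c)$ therefore gives
$$\pi_s^t(A)-\pi_r^t(A)=\sum_{\substack{i,j\ge t\\ \omega_i\in A,\ \omega_j\notin A}}\Delta(\omega_i,\omega_j)\frac{(v_i+v_j)(w_i+w_j)}{V_tW_t}\ \ge0.\tag{2}$$

### 2.2 Analysis of the Bradley-Terry Model

We begin with a weighted form of a known fact: an acyclic flow of small value in a simple graph uses few edges (Galil & Yu, 1995; Karger & Levine, 1998).

**Lemma 1.** Let $U\subseteq\mathcal O$ and $\phi>0$. Let $f:\mathcal O^2\to[0,1]$ be symmetric, and zero on the diagonal and outside $U^2$. If $\mathbb E[f(x,y);x\in A,y\notin A]\le\phi$ for every upper set $A$, then $\mathbb Ef\le6\mu(U)\sqrt\phi$.

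*Proof.* Lay out the options of $U$ as consecutive intervals of lengths $\mu(x)$, in increasing order of $u$. Let $p_x$ be the midpoints. Each set $\{x\in U:p_x>t\}$ is the intersection of $U$ with an upper set. Integrating over $t$ gives $\mathbb E[f(x,y)|p_x-p_y|]\le2\mu(U)\phi$. Pairs with $|p_x-p_y|>\sqrt\phi$ thus contribute at most $2\mu(U)\sqrt\phi$ to $\mathbb Ef$.

For the other pairs $x\ne y$, any two points of the two intervals are within $2\sqrt\phi$ of each other. These pairs have total mass at most $4\mu(U)\sqrt\phi$. ∎

When $K=2$, (1) and (2) allow $f=\Delta$ and $\phi=2\varepsilon$. So, for preferences of any strength, transitive or not,
$$\mathsf S_2(\varepsilon)\le6\sqrt{2\varepsilon}.\tag{3}$$
For $K>2$, a third entry with a large score can make the coefficient in (2) arbitrarily small. The next two sections determine how much this matters.

### 2.3 Extension to $K$-tuple Plackett-Luce Preferences

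In this section $P=P_{\mu,r}$ and $\delta=\varepsilon+\sqrt{\varepsilon/K}$. We compare $r$ and $s$ at one score threshold $\rho$ at a time. Define
$$m(\rho)=\mathbb E[w;w<1],\qquad\tilde m(\rho)=\mathbb E[w\wedge w^{-1}],\qquad\operatorname{err}(\rho)=\inf_\tau\mathbb E\,|1\wedge w-1\wedge v|.$$
Then $m\le\tilde m\le1$, $\int m\,d\rho=1$ and $\int\tilde m\,d\rho=2$.

The reduction to thresholds uses the comparison of Kendall's distance with Spearman's footrule (Diaconis & Graham, 1977), applied after adding noise.

**Lemma 2.** $d(r,s)\le32\int m(\rho)\operatorname{err}(\rho)\,d\rho$.

*Proof.* Let $X=r_x+\xi$ and $Y=s_x+\xi$, where $\xi$ is an independent standard exponential variable. Then $X$ has density $m$. The events $\{X>\rho\}$ and $\{Y>\tau\}$ differ with probability $\mathbb E|1\wedge w-1\wedge v|$. Applying the distribution functions gives uniform variables $U=F_X(X)$ and $\tilde U=F_Y(Y)$.

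Let primes denote an independent copy. The two copies are ordered differently by $X$ and $Y$ when $\xi'-\xi$ lies between $r_x-r_{x'}$ and $s_x-s_{x'}$. This has probability at least $d(r,s)/2$, because $\xi'-\xi$ has density $\frac12e^{-|z|}\ge\frac12\sigma'(z)$. It implies
$$|U-U'|\le2\max(|U-\tilde U|,|U'-\tilde U'|),$$
which has probability at most $8\,\mathbb E|U-\tilde U|$. Hence
$$d(r,s)\le16\,\mathbb E|U-\tilde U|=16\int_0^1\Pr\big(\{U>q\}\triangle\{\tilde U>q\}\big)\,dq.$$

Substitute $q=F_X(\rho)$. For any $\tau$, the events $\{\tilde U>q\}$ and $\{Y>\tau\}$ are nested, so they differ with probability $|\Pr(X>\rho)-\Pr(Y>\tau)|$. By the triangle inequality, the integrand is at most $2\operatorname{err}(\rho)$. ∎

Next we express $\Phi$ through pairs. We identify an option with its weights $(w,v)$, and also allow hypothetical options with any positive weights. Let $V(t)$ be the total $v$-weight of those among $K-2$ independent draws from $\mu$ whose clocks exceed $t$. Define
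$$h(p,q)=(K-1)\,v_pw_q\int_0^\infty e^{-(w_p+w_q)t}\,\mathbb E\frac1{v_p+v_q+V(t)}\,dt.\tag{4}$$
Thus $h(p,q)/(K-1)$ is the expected choice probability that $s$ gives to $p$ at the stage where $q$ is listed. Put $\psi(p)=\mathbb E[h(p,y)-h(y,p)]$.

Since $G_s(A)=\sum_{t:\omega_t\notin A}\pi_s^t(A)-\sum_{t:\omega_t\in A}\pi_s^t(A^c)$, we get
$$\Phi(A)/K=\mathbb E[h(x,y)-h(y,x);\,x\in A,\,y\notin A]=\mathbb E[\psi(x);x\in A].\tag{5}$$
Also, $h(y,x)=e^{u_y-u_x}h(x,y)$.

The function $\psi(p)$ is nondecreasing in $v_p$ and nonincreasing in $w_p$. To see this, insert $p$ among $K-1$ ranked random entries, whose remaining $v$-weights are $V'_1,\dots,V'_{K-1}$, and put $V'_K=0$. If $p$ takes position $k$, then
$$1+\psi(p)=\mathbb E\sum_{t\le k}\frac{v_p}{v_p+V'_t}.$$
Increasing $v_p$ does not decrease any term, and speeding up the clock of $p$ can only decrease $k$.

The following lemma limits how many options can cross a threshold in opposite directions.

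**Lemma 3.** There is $C_1\ge1$ such that, for all shifts $\rho,\tau$, the quantities
$$a=\mathbb E[1\wedge v;\ w\le1,\ v\ge4w],\qquad b=\mu(w\ge1,\ v\le1)$$
satisfy $(a\wedge b)(1\wedge Ka)\le C_1\varepsilon$. Consequently, if $a>C_1\delta$, then $b\le C_1\big(\varepsilon+\frac{\varepsilon}{Ka}\big)\le C_1\delta$.

*Proof.* Assume $a,b>0$. Let $X$ and $Y$ be the sets appearing in $a$ and $b$, and let $o$ be the hypothetical option with weights $(1,1)$. Every $y\in Y$ has $\psi(y)\le\psi(o)$. By (1) and (5), $\psi(o)\ge-2\varepsilon/b$.

Let $B=\{v\le2w\}$ and $I=\mathbb E[h(o,y);y\in B]$. For $x\in X$ and $y\in B$, (4) gives
$$h(y,x)\le\tfrac12h(x,y),\qquad h(x,y)\ge(1\wedge v_x)\,h(o,y).$$
Apply (5) to the upper set $B^c\supseteq X$. All pair terms are nonnegative, so $aI/2\le2\varepsilon$.

Let $H=\mathbb E\,h(y,o)$. For $y\notin B$ we have $h(o,y)\le h(y,o)/2$, so $\psi(o)\le I-H/2$. Therefore
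$$H\le8\varepsilon/a+4\varepsilon/b.$$

On the other hand, $H$ is the expected total choice probability of the other $K-1$ entries at the stage where $o$ is listed. Let $Z$ be the sum of $1\wedge v$ over those entries that lie in $X$ and have clocks exceeding 1. Then $\mathbb EZ\ge(K-1)a/e$ and $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Independently, the clock of $o$ is at most 1 with probability at least $1/2$. By Cauchy-Schwarz,
$$H\ge\frac12\,\mathbb E\frac Z{1+Z}\ge\frac12\cdot\frac{\mathbb EZ}{2+\mathbb EZ}\ge c\,(1\wedge Ka).$$
This proves the first claim. If $a>C_1\delta$, then $a(1\wedge Ka)>C_1\varepsilon$. So $a\wedge b=b$, and the second claim follows. ∎

**Lemma 4.** At every threshold $\rho$,
$$m\cdot\operatorname{err}\le C\Big(\varepsilon\tilde m+\min\big\{\varepsilon/K,\ m\sqrt{\varepsilon/K}\big\}\Big).$$

*Proof.* Let $C_2\ge2C_1$ be a constant fixed below.

*Case 1: $m\le C_2\delta$.* If $\mu(w\ge1)\le C_1\delta$, letting $\tau\to\infty$ gives $\operatorname{err}\le C_1\delta+m$. Otherwise, take the least $\tau$ for which $b=\mu(r\ge\rho,s\le\tau)$ exceeds $C_1\delta$. Then $\mu(w\ge1,v<1)\le C_1\delta$ by minimality, and $a\le C_1\delta$ by Lemma 3. The options with $w<1$ and $v<4w$ contribute at most $3m$ to $\operatorname{err}$.

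In both situations, $\operatorname{err}\le2C_1\delta+3m\le C\delta$. If $\varepsilon\ge\sqrt{\varepsilon/K}$, this gives $m\cdot\operatorname{err}\le C\varepsilon\tilde m$. Otherwise both $m$ and $\operatorname{err}$ are at most $C\sqrt{\varepsilon/K}$, which also gives the claim.

*Case 2: $m>C_2\delta$.* The minimum in the statement is now $\varepsilon/K$. Choose $\tau$ by a weighted median, so that
$$\mathbb E[w;w<1,v\ge w]\ge m/2,\qquad\mathbb E[w;w<1,v\le w]\ge m/2.$$
Apply Lemma 3 with $w/4$ in place of $w$. Then $a\ge m/2>C_1\delta$. So the options with $w\ge4$ contribute at most $C_1(\varepsilon+2\varepsilon/(Km))$ to $\operatorname{err}$, as required.

For the remaining options, let $(z,D)$ be either of
$$\big((1\wedge v-1\wedge w)_+1_{w<4},\ \{v\le w\}\big),\qquad\big((1\wedge w-1\wedge v)_+1_{w<4},\ \{v\ge w\}\big).$$
It suffices to bound $\eta=\mathbb Ez$ for both choices. Put $Z_t=\sum_{i\ge t}z(\omega_i)$, and let $W_t^D$ be the part of $W_t$ that comes from $D$. The first choice has $\pi_s^t(D)\le W_t^D/(W_t+Z_t)$, and the second has $\pi_s^t(D)\ge W_t^D/(W_t-Z_t)$.

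In each case, $\pi_s^t(D)-\pi_r^t(D)$ has a fixed sign and absolute value at least $\pi_r^t(D)Z_t/(W_t+Z_t)$. Given the unordered entries remaining at stage $t$, the event $\omega_t\in D$ has probability $\pi_r^t(D)$. So (1) yields
$$2K\varepsilon\ge\mathbb E\sum_{t:\,\omega_t\in D}\frac{Z_t}{W_t+Z_t}.$$

Expand the numerators over ordered pairs of entries: $y\in D$, listed at time $T_y$, and $x$, still present at that time. Keep only $w_y<1$, $w_x<4$ and $1\le T_y\le2<T_x$. Given $x$ and $y$, the condition on the clocks has probability at least $e^{-10}w_y$.

Given also these two clocks, the denominator has mean at most $6+K(\tilde m+\eta)$, because $we^{-w}\le w\wedge w^{-1}$. Jensen's inequality gives
$$2K\varepsilon\ge K(K-1)\,e^{-10}\,\frac{(m/2)\,\eta}{6+K(\tilde m+\eta)}.$$
Thus $m\eta\le C_3\varepsilon(1/K+\tilde m+\eta)$. With $C_2=2\max(C_1,C_3)$, the last term is absorbed into the left side. ∎

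We can now determine the sensitivity for Plackett-Luce preferences.

**Theorem 1.** For all $K\ge2$, $1\le R\le\infty$ and $0<\varepsilon\le1/2$,
$$c\Big(\varepsilon+\min\Big\{\frac{R\varepsilon}K,\sqrt{\frac\varepsilon K}\Big\}\Big)\le\mathsf S^{\rm PL}_{K,R}(\varepsilon)\le C\Big(\varepsilon+\min\Big\{\frac{R\varepsilon}K,\sqrt{\frac\varepsilon K}\Big\}\Big).$$
The upper bound holds for every $\varepsilon$-fit. The lower bound holds even if the perturbation only shuffles an $\varepsilon$ fraction of the lists at random.

*Proof.* Integrating Lemma 4 and applying Lemma 2 gives $d(r,s)\le C\delta$.

If $R<\infty$, shift $r$ into $[0,R]$. Then $m(\rho)=0$ for $\rho\le0$, and the thresholds in $[0,R+1]$ contribute at most $C(\varepsilon+R\varepsilon/K)$.

For $\rho>R+1$ we have $\operatorname{err}(\rho)\le2\operatorname{err}(R+1)$, because $|\lambda w-1\wedge\lambda v|\le2|w-1\wedge v|$ whenever $0<\lambda\le1$ and $w\le1/2$. Also $\int_{R+1}^\infty m=m(R+1)$. By Lemma 4, these thresholds contribute at most $C\varepsilon$.

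Appendix A.1 proves the lower bound. ∎

### 2.4 Extension to Arbitrary Preferences

We now let $P$ be any dataset drawn from $\mu$. The annotators may disagree, be non-transitive, or respond to the whole list.

**Theorem 2.** For $0<\varepsilon\le1/2$,
$$\begin{aligned}c\sqrt\varepsilon&\le\mathsf S_K(\varepsilon)\le C\sqrt\varepsilon&&(K=2,3),\\ c\sqrt\varepsilon&\le\mathsf S_K(\varepsilon)\le C\sqrt\varepsilon\log(1/\varepsilon)&&(K=4),\\ cK^{-9}\varepsilon^{2/K}&\le\mathsf S_K(\varepsilon)\le C\varepsilon^{2/K}&&(K\ge5).\end{aligned}$$
The upper bounds hold for every $\varepsilon$-fit.

*Proof.* Let $\alpha_0=(15K\varepsilon)^{1/K}$. The upper bounds are trivial if $\alpha_0>1$, so assume $\alpha_0\le1$. For a pair $x,y$, put $\bar r=\max(r_x,r_y)$, $\bar s=\max(s_x,s_y)$ and
$$\kappa(x,y)=\mu(r\le\bar r+1,\ s\le\bar s+1).$$
If the other $K-2$ entries of a list lie in this set, the first-stage coefficient of the pair in (2) is at least $(e(K-1))^{-2}$. Keeping only that stage in (1), we get, for every upper set $A$,
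$$\mathbb E[\Delta\,\kappa^{K-2};\,x\in A,\,y\notin A]\le2e^2K\varepsilon\le\alpha_0^K.\tag{6}$$

We next locate the pairs with small $\kappa$. The set
$$U_\alpha=\{x:\mu(r\le r_x)<2\alpha\}\cup\{x:\mu(s\le s_x)<2\alpha\}$$
has mass at most $4\alpha$. We claim that $\alpha\ge\alpha_0$ and $\kappa(x,y)<\alpha$ imply $x,y\in U_\alpha$.

Otherwise, $\mu(r\le\bar r)\ge2\alpha$ and $\mu(s\le\bar s)\ge2\alpha$. Then both
$$X=\{r\le\bar r,\ s>\bar s+1\},\qquad Y=\{r>\bar r+1,\ s\le\bar s\}$$
have mass at least $\alpha$. The upper set $A=\{u>\bar s-\bar r\}$ contains $X$ and misses $Y$. With probability at least $\alpha^K$, a list has $\lfloor K/2\rfloor$ entries in $X$ and the rest in $Y$. For such a list, with $p=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$,
$$\pi^1_s(A)-\pi^1_r(A)\ge\frac{ep}{ep+1-p}-p\ge\frac15.$$
By (2), $\Phi(A)\ge\alpha^K/5\ge3K\varepsilon$. This contradicts (1) and proves the claim.

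Pairs with $\kappa<\alpha_0$ therefore have mass at most $16\alpha_0^2$. For $\alpha=2^i\alpha_0\le1$, apply Lemma 1 to $f=\Delta\,1_{\alpha\le\kappa<2\alpha}$ and $U=U_{2\alpha}$. By (6), we may take $\phi=\alpha_0^K/\alpha^{K-2}$. Summing gives
$$d(r,s)\le16\alpha_0^2+48\alpha_0^2\sum_{i\ge0:\ 2^i\alpha_0\le1}2^{i(2-K/2)}.$$
The sum is $O(\alpha_0^{K/2-2})$ for $K\le3$, is $O(\log(1/\varepsilon))$ for $K=4$, and is $O(1)$ for $K\ge5$. This proves the upper bounds.

The lower bounds follow from Theorem 1 for $K\le4$, and from Appendix A.2 for $K\ge5$. ∎

**How sensitive can very long tuples be?** Theorem 2 gives no information as $K\to\infty$. To obtain a uniform bound, let $H_i^r=\sum_{t\le i}w_i/W_t$ be the total choice probability that $r$ gives to position $i$, and define $H_i^s$ likewise. These are the Cox-Snell residuals of survival analysis. We show that a fit rarely makes them small.

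**Lemma 5.** If $r$ is a fit of any dataset $P$, drawn from $\mu$ or not, then $\mathbb E_P\sum_i(H^r_i-1)\log H^r_i\le K$.

*Proof.* Take $\rho=0$ and put $\Lambda_i=\sum_{t\le i}1/W_t$, so that $\log H_i^r=r_{\omega_i}+\log\Lambda_i$. The sum $\sum_i(H_i^r-1)r_{\omega_i}$ is the derivative of $\ell_r$ in the direction $r$, so it has mean zero. Since $\sum_{i\ge t}w_i/W_t=1$, the remaining sum is
$$\sum_i(H_i^r-1)\log\Lambda_i=\sum_iw_i\sum_{t\le i}(\Lambda_t-\Lambda_{t-1})\log\frac{\Lambda_i}{\Lambda_t}\le\sum_iw_i\int_0^{\Lambda_i}\log\frac{\Lambda_i}\lambda\,d\lambda.$$
The right side equals $\sum_iH_i^r=K$. ∎

**Theorem 3.** For $0<\varepsilon\le1/2$,
$$\frac c{\log(1/\varepsilon)}\le\sup_K\mathsf S_K(\varepsilon)\le\frac C{\log(1/\varepsilon)}.$$
The lower bound holds with $K=O(\log(1/\varepsilon))$, for a mixture of two Plackett-Luce datasets in which only the mixture weight is perturbed.

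*Proof.* Let $s$ be a fit of a dataset $Q$ within distance $\varepsilon$ of $P$. We may assume that $\theta=\varepsilon^{1/4}\le1/2$. Call position $i$ *good* if $H_i^r\ge\theta$ and $H_i^s\ge\theta$. The summands in Lemma 5 are nonnegative. Applying it to $(P,r)$ and $(Q,s)$ shows that, under $P$, the expected fraction of positions that are not good is at most $4/\log(1/\theta)+\varepsilon$.

Suppose that $i<j$ and $i$ is good. Summed over stages, the coefficient of this pair in (2) is at least
$$\sum_{t\le i}\frac{v_i}{V_t}\frac{w_i}{W_t}\ge\frac{H_i^sH_i^r}K\ge\frac{\theta^2}K.$$
The first step is Chebyshev's sum inequality, since both factors increase with $t$.

Choose an ordered pair of distinct positions uniformly. Its entries $x,y$ are independent with law $\mu$. Let $f(x,y)$ be $\Delta(x,y)$ times the conditional probability, given $x,y$, that the earlier position is good. By (1) and (2), Lemma 1 applies with $\phi=4\varepsilon/\theta^2$. Hence
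$$d(r,s)\le\frac{12\sqrt\varepsilon}\theta+\frac8{\log(1/\theta)}+2\varepsilon\le\frac C{\log(1/\varepsilon)}.$$
Appendix A.3 proves the lower bound. ∎

## 3 Implications

### 3.1 Dominant preferences have a bounded cost

At score range $R$, the derivative studied by Xu & Kankanhalli (2025) can be as large as $\sigma'(0)/\sigma'(R)\ge e^R/4$. Theorem 1 shows that, for Plackett-Luce data, training amplifies a perturbation by a factor of only $O(1+R/K)$ on average. Tuples of length $K\ge R$ remove the effect of dominance up to a constant factor.

The bounds also apply to finite samples, including samples in which most pairs are never compared.

**Proposition 1.** Let $N=|\mathcal O|$. Draw $n\ge2$ independent lists from $P$, and let an adversary replace at most $\varepsilon n$ of them. With probability at least $1-1/n$, every $\varepsilon$-fit of the resulting empirical dataset is an $\varepsilon'$-fit of $P$, where
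$$\varepsilon'=2\varepsilon+C\sqrt{N\log(nNK)/n}.$$

*Proof.* Given $s$, sort its values and shrink every consecutive gap exceeding $\log(nK)$ to $\log(nK)$. These gaps divide the options into clusters. Among any remaining entries, the highest cluster has choice probability at least $1-1/n$, both before and after shrinking.

Now shift the minimum to zero and round to multiples of $1/n$. In total, every $\pi_s^t(A)$ changes by $O(1/n)$, and at most $(nNK)^{CN}$ vectors can result. Apply Hoeffding's inequality to $G_s(A)/K$, with a union bound over these vectors and the $2^N$ sets $A$. Finally, the replacements change each empirical mean of $G_s(A)$ by at most $2K\varepsilon$. ∎

Thus the upper bounds of Theorems 1 and 2 hold with $\varepsilon'$ in place of $\varepsilon$ whenever $\varepsilon'\le1/2$.

The bounds pass to an agent that samples $k$ responses from $\mu$ and selects one with probability proportional to $e^{s}$. Couple the clocks for $r$ and $s$ through common standard exponentials. Each pair is then ordered differently with probability $d(r,s)$, so the two agents differ by at most $\binom k2d(r,s)$ in total variation.

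### 3.2 Longer tuples can reduce robustness

Theorem 1 confirms the benefit of longer tuples when annotators share one Plackett-Luce model. Theorems 2 and 3 show that this benefit does not extend to arbitrary preferences. In Appendix A.3, a dissenting group makes up $O(1/K)$ of the annotators. Changing its share by at most $e^{-cK}$ moves one option's probability of beating each of about a fifth of the options from above $0.73$ to below $0.27$.

One can instead break each list into pairs and fit a Bradley-Terry model, as Ouyang et al. (2022) do. Extracting a random pair does not increase total variation distance, so (3) gives the bound $6\sqrt{2\varepsilon}$ for all $K$ and all preferences. This forfeits the gain in Theorem 1, because the datasets of Appendix A.1 then reduce to the case $K=2$. The full likelihood has the better worst-case guarantee when the model is correct, and for $K\ge5$ pairwise fitting has the better exponent when it may be wrong.

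## 4 Related Works

The closest work is Xu & Kankanhalli (2025), who raised both the effect of dominance and the comparison of tuple lengths. They measure sensitivity by derivatives between model probabilities, whereas we measure the response of the trained model to its data. Goswami (2026) compares the Plackett-Luce and Bradley-Terry Fisher matrices at arbitrary scores, within a factor $K-1$. That comparison is local and assumes a correct model.

Estimation bounds for these models commonly have constants exponential in the score range (Hajek et al., 2014; Shah et al., 2016; Zhu et al., 2023). Pukdee et al. (2026) describe the misspecified Bradley-Terry fit as a projection and give error bounds for bounded scores. Fageot et al. (2023) prove Lipschitz resilience of regularized pairwise scores, with a constant that depends on the regularization.

Other work changes the estimator to tolerate corruption (Agarwal et al., 2020; Chowdhury et al., 2024). Wu et al. (2026) give optimization guarantees for a robust listwise loss, and observe that ordinary listwise training does not consistently beat pairwise training. A square-root loss of accuracy is also known for logistic regression in agnostic halfspace learning (Ji et al., 2022). To our knowledge, the rates in Theorems 1–3 are new.

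## 5 Conclusion

We determined how far fitted Bradley-Terry and Plackett-Luce models can move when their data change, uniformly over the number of options and the strength of preferences. When the model is correct, dominance costs at most a square root, and longer tuples remove that cost. For arbitrary preferences, longer tuples lower the Hölder exponent to $2/K$ and eventually leave only logarithmic continuity.

**Limitations.** We assume that candidates are sampled independently and that every option has a free score. Changes are averaged over pairs from the sampling distribution, so rare pairs can remain sensitive. Theorem 2 leaves a logarithmic gap at $K=4$ and a gap polynomial in $K$ in the constant. The lower bounds are worst-case constructions, and we have not tested how often their mechanisms occur in practice.

## A Proofs of the Lower Bounds

### A.1 Lower bound of Theorem 1

Let $\mu$ be uniform on $\{1,\dots,N\}$, where $N\ge2$, and let $r_j=j$. Put $P=P_{\mu,r}$ and $Q=(1-\varepsilon)P+\varepsilon\mu^{\otimes K}$. Let $s$ be a fit of $Q$, and write $d=d(r,s)$.

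Put $\Delta_j=\sum_{i=1}^N\Delta(i,j)$, and call $j$ an *anchor* if $\Delta_j\le1/10$. Since $\sigma(1)-\frac1{10}>\sigma(\frac12)$, an anchor satisfies
$$s_i\le s_j-\tfrac12\quad(i<j),\qquad s_k\ge s_j+\tfrac12\quad(k>j).\tag{7}$$
There are at least $N/4$ integers in $[N/4,3N/4]$, and $\sum_j\Delta_j=N^2d$. Choose one of them with $\Delta_j\le4Nd$. Either $d\ge1/(40N)$, or $j$ is an anchor. Assume the latter, and let $A=\{j+1,\dots,N\}$.

If a fraction $p$ of the entries remaining at stage $t$ lie in $A$, then (7) gives $\pi_s^t(A)\ge p+p(1-p)/3$. Under $\mu^{\otimes K}$ we have $\mathbb Ep=\mu(A)$, and $\mathbb E\,p(1-p)\ge3/32$ for $t<K$. Since $\mathbb E_QG_s(A)=0$,
$$|\Phi(A)|\ge\varepsilon\,\mathbb E_{\mu^{\otimes K}}G_s(A)\ge\varepsilon K/64.\tag{8}$$

In the other direction, dropping $V(t)$ in (4) gives $|h(x,y)-h(y,x)|\le(K-1)\Delta(x,y)$. By (5),
$$|\Phi(A)|\le\frac{K^2}{N^2}\sum_{i\le j<k}\Delta(i,k).$$
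Put $a_i=e^{-|i-j|}$ and $a_i'=e^{-|s_i-s_j|}$. By (7), $|a_i-a'_i|\le4\Delta(i,j)$. We have $\sum_ia_i\le3$, and hence $\sum_ia_i'\le4$. For $i\le j<k$,
$$\Delta(i,k)\le|a_ia_k-a'_ia'_k|\le|a_i-a_i'|\,a_k+a_i'\,|a_k-a_k'|.$$
Thus $\sum_{i\le j<k}\Delta(i,k)\le28\Delta_j\le112Nd$. With (8), we obtain in either case
$$d\ge c\min\{1/N,\ N\varepsilon/K\}.$$
The choice $N=1+\lfloor\min\{R,\sqrt{K/\varepsilon}\}\rfloor$ has score range at most $R$ and gives $d\ge c\min\{R\varepsilon/K,\sqrt{\varepsilon/K}\}$.

Finally, take $N=2$. Either $d\ge1/80$, or $j=1$ is an anchor. In the latter case, $|u_2-u_1|\le Cd$. Each $\pi_s^t(A)$ is $\frac14$-Lipschitz in $s_2-s_1$, so $|\Phi(A)|\le CKd$. Then (8) gives $d\ge c\varepsilon$. Taking the better of the two examples proves the bound. ∎

### A.2 Lower bound of Theorem 2

Let $K\ge5$. We construct an option $*$ whose score has almost no effect on the likelihood, because a much stronger option usually remains in the list whenever $*$ competes.

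For an integer $L\ge2$, put $\alpha=1/(KL^2)$ and $\beta=\alpha/(6K^3)$. The options are $*,0,1,\dots,L$. Let $\mu(*)=\beta$ and $\mu(j)=\alpha(j+1)$ for $j<L$, and give the remaining mass to $L$. Then $\mu(L)\ge1-1/K$, and $\mu(j)$ increases with $j$. Set
$$r_j=s_j=j,\qquad r_*=-1,\qquad s_*=0.$$
The pair $(*,0)$ alone gives $d(r,s)\ge c\alpha\beta$.

Among $K$ independent draws, let $n_*$ count the copies of $*$, and let $J$ be the largest numbered option. Interpret $e^{-J}$ as zero if there is none. Since $\mu(\{*,0,\dots,j\})\le(j+1)^2/L^2$,
$$\gamma:=K\,\mathbb E[n_*e^{-J}]\le K^2\beta\sum_{j\ge0}e^{-j}\Big(\frac{j+1}L\Big)^{2K-2}\le\beta\Big(\frac{C_4K}L\Big)^{2K-2}$$
for some $C_4\ge1$. Choose $L=\lceil C_4K\varepsilon^{-1/(2K)}\rceil$. Then $\gamma\le\beta\varepsilon^{1-1/K}\le\min(\beta,\varepsilon/2)$ and $d(r,s)\ge cK^{-9}\varepsilon^{2/K}$. It remains to construct two datasets, within distance $\varepsilon$, whose fits are $r$ and $s$.

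*The dataset $P$.* First define $P^0$ by drawing $K$ options from $\mu$. If $*$ is absent, rank them by the Plackett-Luce model $r$. Otherwise, list the numbered entries in increasing order, followed by the copies of $*$.

Let $g(x)=\mathbb E_{P^0}G_r(\{x\})$. Only lists containing $*$ contribute to this mean, and $0\le g(*)\le\gamma$. The partial sums $f_j=g(0)+\dots+g(j)$, for $j<L$, satisfy
$$|f_j|\le K\cdot K^2\beta\,\mu(\{0,\dots,j\})\le\mu(j)^2/6.$$
Write $\mathbf e_x$ for the coordinate vectors. Since $g$ sums to zero,
$$g=\sum_{j<L}f_j(\mathbf e_j-\mathbf e_{j+1})+g(*)(\mathbf e_*-\mathbf e_L).$$

Replacing a list $(\dots,x,y)$ by $(\dots,y,x)$ adds exactly $\mathbf e_x-\mathbf e_y$ to its gradient. Both $(L,\dots,L,j,j+1)$ and $(L,\dots,L,j+1,j)$ have $P^0$-mass at least
$$K!\,\mu(L)^{K-2}\mu(j)\mu(j+1)\cdot\frac{\sigma(-1)}{K(K-1)\cdots3}\ge\frac{\mu(j)^2}6.$$
We can therefore cancel the $j$-th term of $g$ by moving mass $|f_j|$ between these two lists. The list $(L,\dots,L,*)$ has mass at least $K\beta/e\ge\gamma$. Moving mass $g(*)$ from it to $(L,\dots,L,*,L)$ cancels the last term.

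These moves involve distinct lists and only reorder entries. The resulting dataset $P$ is thus drawn from $\mu$ and has fit $r$.

*The dataset $Q$.* Let $g'(x)=\mathbb E_PG_s(\{x\})$. Raising the score of $*$ lowers all other choice probabilities, so $g'(j)\le0$ for every numbered $j$. In each list of $P$ that contains $*$, the last numbered entry is the largest one. Stages with no numbered entry do not depend on the scores. Hence $\sum_j|g'(j)|=g'(*)\le\gamma$.

At $s$, the list $(*,\dots,*,j)$ has gradient $b_j(\mathbf e_j-\mathbf e_*)$ with $b_j\ge1/2$. For each $j$, add this list to $P$ with mass $|g'(j)|/b_j$, and then normalize. The added mass is at most $2\gamma\le\varepsilon$, and the resulting dataset $Q$ has fit $s$. ∎

### A.3 Lower bound of Theorem 3

Let $K$ be large, and let $N$ be a multiple of 5, chosen below. The options are $*,1,\dots,N$, with $\mu(*)=1/K$ and the remaining mass spread uniformly. Split $1,\dots,N$ into consecutive blocks $B_1,\dots,B_5$ of equal size.

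Let $r_j=j$, and take $r_*$ so large that $P_{\mu,r}$ lists all copies of $*$ first, except with probability $e^{-K}$. Take $r'$ with gaps so large that $P_{\mu,r'}$ lists its entries in the order
$$B_2,\ B_3,\ B_4,\ B_5,\ B_1,\ *,$$
except with probability $e^{-K}$. Let $s$ be a fit of $Q_\lambda=(1-\lambda)P_{\mu,r}+\lambda P_{\mu,r'}$.

Let $n_*$ and $n_1$ count the entries equal to $*$ and the entries in $B_1$. Put $k=\mathbb E[n_1+n_*;\,n_*\ge1]$, so that $cK\le k\le K$. For $\lambda\le2/k$, Theorem 1 gives $d(r,s)\le C_5/K$, with $C_5$ independent of $N$.

Let $N$ be the largest multiple of 5 not exceeding $K/(800C_5)$. Define anchors among the numbered options as in Appendix A.1. Since $\sum_j\Delta_j\le4N^2C_5/K$, at most $N/20$ numbered options are not anchors. Applying (7) along the anchors in $B_2$ and in $B_4$ gives
$$\min_{B_3}s-\max_{B_1}s\ge N/20,\qquad\min_{B_5}s-\max_{B_3}s\ge N/20.$$

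Put $\zeta=K^2e^{1-N/20}+2K(0.9)^K\le e^{-cK}$ and $F=\sum_t\pi_s^t(\{*\})$. Since $s$ is a fit, $\mathbb E_{Q_\lambda}F=\mathbb En_*=1$.

Suppose that $s_*<\max_{B_3}s+1$. Every stage at which an entry of $B_5$ remains contributes at most $Ke^{1-N/20}$ to $F$. A list misses $B_5$ with probability at most $(0.9)^K$. Outside the exceptional events, the only other stages that contribute are the last $n_1+n_*$ stages of a list from the second group with $n_*\ge1$. Hence $1\le\lambda k+\zeta$.

Suppose instead that $s_*>\min_{B_3}s-1$. Each of those last stages then contributes at least $1-Ke^{1-N/20}$. Hence $1\ge\lambda k-\zeta$.

Now take $\lambda_\pm=(1\pm2\zeta)/k$, with fits $s^\pm$. The first supposition is impossible for $\lambda_-$, and the second is impossible for $\lambda_+$. So $*$ beats every option of $B_3$ with probability at least $\sigma(1)$ under $s^-$, and at most $\sigma(-1)$ under $s^+$. It follows that $d(s^-,s^+)\ge c/K$.

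Both datasets are drawn from $\mu$, and their distance is at most $4\zeta/k\le e^{-cK}$. Taking $K=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large completes the proof. ∎
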